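# How Many Queries Must Be Synthesized? Sharp Thresholds for Active Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces in dimension $d\ge2$ need $\Omega(1/\epsilon)$ labels when queries come from an unlabeled pool, but only $O(\log(1/\epsilon))$ when queries can be synthesized. We ask how many of the queries have to be synthesized to obtain this speedup. For fixed $d$, the answer is $\lfloor d/2\rfloor\log_2(1/\epsilon)$ to first order. With a smaller leading constant, polynomially many pool labels are needed, and we determine the exponent. With a larger one, logarithmically many suffice. The learner that attains this threshold keeps switching between the two kinds of query, and our main lower bound shows that it has to. A learner that visits the pool a bounded number of times and uses $\epsilon^{-o(1)}$ pool labels must synthesize $(d-o(1))\log_2(1/\epsilon)$ queries. To first order, this is as many as it would need with no pool labels at all.

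## 1 Introduction

An active learner can obtain a label in two ways. It can select a point from a pool of unlabeled data, or it can construct a point of its own and make a membership query (Angluin, 1988). Wang and Dughmi (2026) recently studied how much the second ability adds to the first. Their guiding example is the following.

**Example 1 (Halfplanes).** Place $m$ pool points in convex position in $[0,1]^2$. A halfplane can cut off any one of them, so a pool-based learner needs $\Omega(m)$ labels to find the positive point (Dasgupta, 2004). With synthesized queries, every pool of $m$ points can be labeled with $O(\log m)$ queries.

This comparison charges the same price for both kinds of label. Synthesized points, however, may be costly to produce and hard for an annotator to interpret (Baum and Lang, 1992). One would like to keep the exponential speedup while taking as many labels as possible from the pool. We therefore ask:

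> *How few of the queries can be synthesized before the exponential speedup is lost?*

The order of the queries may matter too, as the next example suggests.

**Example 2 (Learning in stages).** A learner first labels some pool points, chosen adaptively. It then runs an adaptive experiment on synthesized points, and finally returns to the pool to settle the remaining labels. Can a schedule with a fixed number of such stages save as much synthesis as an arbitrary one?

We answer both questions for halfspaces on $[0,1]^d$, in the distribution-free realizable setting of Wang and Dughmi. Throughout, $d\ge2$ is fixed, $k=\lfloor d/2\rfloor$, and logarithms are in base two. Our contributions are the following.

1. **We determine the trade-off between the two kinds of query** (Theorem 1). Asymptotically, every $k$ synthesized queries halve the number of pool labels needed, until that number becomes logarithmic.
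2. **We prove that a bounded number of stages saves nothing to first order** (Theorem 2). With boundedly many visits to the pool, subpolynomially many pool labels do not reduce the leading term of the synthesis budget.

For a budget of $\sigma\log(1/\epsilon)$ synthesized queries, the number of pool labels needed is as follows.

| Synthesis budget | Any number of visits | A fixed number of visits |
|---|---|---|
| $0\le\sigma<k$ | $\epsilon^{-(1-\sigma/k)+o(1)}$ | $\epsilon^{-\Omega(1)}$ |
| $k<\sigma<d$ | $O(\log(1/\epsilon))$ | $\epsilon^{-\Omega(1)}$ |
| $\sigma>d$ | $0$ | $0$ |

In Example 1, then, exponential learning takes about $\log(1/\epsilon)$ synthesized queries in general, and twice as many under any schedule with a fixed number of stages.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the trade-off and Section 5 the lower bound for staged learners. Section 6 lists what remains open. Complete proofs are in the appendices.

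## 2 Related Work

For pool queries alone, Hanneke and Yang (2015) showed that the star number decides whether exponential rates are possible. It is infinite for halfspaces when $d\ge2$. Two recent papers remove the need for synthesis by restricting the problem. Black et al. (2025) bound the number of possible normal directions, and Sharma (2026) identifies marginals under which a large pool can replace membership queries. We keep all halfspaces and all marginals, and limit the amount of synthesis instead.

With synthesized queries alone, labeling a pool is dual to point location in a hyperplane arrangement. Meiser (1993) gave a $\mathrm{poly}(d)\log m$ bound, and Hopkins et al. (2020) made its dependence on $d$ nearly optimal. Wang and Dughmi (2026, Theorem 3) give a direct $O(\log(1/\epsilon))$ learner for the square. These results do not count pool queries separately.

Leading constants were studied for planar point location by Seidel and Adamy (2000). Yao and Rivest (1980) bounded the cost of testing membership in a polyhedron from below in terms of its number of faces. Our upper bound builds on the sampling hierarchies of Clarkson (1988) and Meiser, and on nested binary searches in the style of Dobkin and Lipton (1976). It also uses weighted searches with telescoping costs, a familiar device in planar point location.

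Other work combines labels with a second kind of query, such as comparisons (Kane et al., 2017) or searches for counterexamples (Beygelzimer et al., 2016). Eisenberg and Rivest (1990) combined random and chosen examples in a model without free unlabeled data. We know of no earlier determination of the trade-off in Theorem 1, and of no earlier lower bound on switching between pool and synthesized queries.

The proof of Theorem 2 follows the general pattern of round elimination (Miltersen et al., 1998). It also uses the fact, familiar from incidence constructions (Matoušek, 2002), that grids have few distinct projections in directions given by small integers.

## 3 Background and Preliminaries

### 3.1 Setup

Let $\mathcal X=[0,1]^d$. For $w\in\mathbb R^{d+1}$, write $w(x)=\langle w,(x,1)\rangle$ and $f_w(x)=\mathbf 1\{w(x)\ge0\}$. Let $\mathcal H$ be the class of all $f_w$. The target $f\in\mathcal H$ and the distribution $\mu$ on $\mathcal X$ are unknown. The learner may be randomized and may draw any finite number of unlabeled samples from $\mu$. It has two kinds of query.

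- A **pool query** returns the label of a sampled point.
- A **synthesized query** returns the label of an arbitrary point of $\mathcal X$.

A **visit** is a maximal run of consecutive pool queries. Every query may depend on all earlier answers, including those from the same run. Bounding the number of visits therefore limits only the switching between the two kinds of query.

**Definition 1 (Pool complexity).** Let $p_R(\epsilon,s)$ be the least $p$ for which some learner makes at most $p$ pool queries, $s$ synthesized queries and $R$ visits, and outputs $\hat f\in\mathcal H$ with
$$
\mathbb P\big(\mu\{\hat f\ne f\}\ge\epsilon\big)\le 1/4\qquad\text{for all }\mu\text{ and all }f\in\mathcal H .
$$
The value is $\infty$ if there is no such learner. We write $p_\infty$ when visits are unrestricted.

Our lower bounds also hold for improper learners that know $\mu$ and may synthesize points outside the cube. Our upper bounds query only inside the cube.

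### 3.2 Inference by convexity

**Definition 2 (Certificate).** A certificate is a pair $T=(T^0,T^1)$ of subsets of $\mathcal X$ with at most $2^{3d+3}$ points in total. It is *valid* for $f$ if $f=0$ on $T^0$ and $f=1$ on $T^1$. Its *region* is $\operatorname{reg}(T)=\operatorname{conv}(T^0)\cup\operatorname{conv}(T^1)$. It *covers* a set $Z$ if $Z\subseteq\operatorname{reg}(T)$.

Both sides of a halfspace are convex, so a valid certificate determines every label in its region.

## 4 The Value of a Synthesized Query

**Theorem 1 (Trade-off).** *For every $\eta>0$ there are constants $c=c(d)>0$ and $C=C(d,\eta)$ such that, for all $0<\epsilon\le1/2$ and $s\ge0$,*
$$
c\,\frac{2^{-s/k}}{\epsilon}-1\;\le\;p_\infty(\epsilon,s)\;\le\;C\left(\frac{2^{-s/(k+\eta)}}{\epsilon}+\log\frac1\epsilon\right).
$$

The lower bound extends Example 1 to the moment curve, where a halfspace can select any $k$ points. The upper bound takes more work, because a pool of size $m$ can have about $m^d$ labelings rather than $m^k$.

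The learner works in rounds. It labels a small net of the remaining pool by pool queries, and then uses synthesis to find a valid certificate covering the net. Since certificates have bounded size, this certificate also covers most of the remaining pool. The saving comes from the fact that known labels are cheaper to certify than unknown ones.

**Proposition 1 (Cost of a certificate).** *Let $Z\subset\mathcal X$ have at most $r$ points, where $r\ge2$, and let $V\subseteq\mathcal H$ be nonempty. There is a deterministic strategy that, for every target $f\in V$, finds a certificate valid for $f$ and covering $Z$ with at most*
$$
e\log r+O_d\big((\log r)^{2/3}\big)
$$
*synthesized queries. One can always take $e=d$. If all hypotheses in $V$ agree on $Z$, one can take $e=k$.*

**Proof sketch.** Sampling and triangulation give a tree of certificates with $r^{e+o(1)}$ leaves. To descend this tree we have to ask about auxiliary points, whose answers may reveal more than which child is correct. However, each root-to-leaf path uses a fixed small set of auxiliary points. By Sauer's lemma, the extra information along the whole path is only $o(\log r)$ bits. A weighted search over the faces of the cube turns this count into a query bound.

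## 5 Failure of Learning in Stages

The learner of Theorem 1 visits the pool once per round. No fixed number of visits can take the place of this.

**Theorem 2 (Boundedly many visits).** *For every integer $R\ge0$ and every $0<\eta<d$ there is $\alpha=\alpha(d,R,\eta)>0$ such that, for all sufficiently small $\epsilon$,*
$$
p_R\big(\epsilon,(d-\eta)\log(1/\epsilon)\big)\ge\epsilon^{-\alpha},
\qquad\text{whereas}\qquad
p_0\big(\epsilon,(d+\eta)\log(1/\epsilon)\big)=0 .
$$

**Remark 1 (Counting bits does not suffice).** Suppose that a synthesized query could be any yes/no question about $f$. The learner could first ask for the synthesized answers that the algorithm of Theorem 1 would receive, and then replay that algorithm in a single visit. The threshold would be $k$ already for $R=1$. Theorem 2 must therefore use the geometry of membership queries.

### 5.1 Dual instances

We build the hard distribution in the dual space, where targets are points and queries are hyperplanes.

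**Definition 3 (Instance).** An instance consists of a finitely supported distribution of *targets* $\theta\in\mathbb R^d$ and a finite *pool* of hyperplanes, none containing a target. A query returns $\mathbf 1\{\ell(\theta)\ge0\}$ for an affine function $\ell$. It is a pool query if $\{\ell=0\}$ is in the pool. To *solve* the instance is to report the side of every pool hyperplane on which $\theta$ lies. The instance has *height* at most $h$ if every pool hyperplane has a normal in $\mathbb Z^d\cap[-h,h]^d$.

A *copy* of an instance is its image under an invertible affine map. An instance is *assembled* from a family of copies if the following hold.

- Its target is drawn from a uniformly chosen copy.
- Its pool is the union of the pools of the copies.
- For each copy, every pool hyperplane either belongs to that copy's pool or has all of that copy's targets strictly on one side.

### 5.2 Two obstacles

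We alternate two ways of assembling copies, one to stop each kind of query.

**Stars stop pool queries.** We place many copies along a parabola and flatten them, so that a hyperplane of one copy does not separate the others (Lemma 5). As in Example 1, a short visit is unlikely to touch the correct copy.

**Clouds stop synthesized queries.** We place tiny copies at the points of a set $G$ of size about $q$ (Lemmas 4 and 6). The set needs two properties that work against each other. Its points must be so well aligned that the copies share hyperplanes, and the pool grows by a factor of only about $q^{1/d}$. Yet a strategy with slightly fewer than $\log q$ queries must be unlikely to place any hyperplane through the correct copy.

A grid has the first property but not the second, since a binary search along one axis reaches the correct copy in $(\log q)/d$ queries. We instead take $G$ to be a union of a few random grid-like sets, called clouds, each aligned in its own directions. A second-moment argument shows that every large cell of a shallow decision tree contains nearly its share of $G$ away from its boundary. Few points are then left to lie near the queried hyperplanes.

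Nesting $J$ stars and $J$ such sets gives a pool of size about $q^{J/d}$. One visit removes at most one level, and so does a run of nearly $\log q$ synthesized queries. When $J$ is much larger than $R$, almost every level has to be removed by synthesis.

## 6 Conclusions and Further Discussions

The exponential speedup for halfspaces survives down to a synthesis budget of $\lfloor d/2\rfloor\log(1/\epsilon)$, to first order, and no further. To improve on the constant $d$ at all, a learner with subpolynomially many pool labels must return to the pool an unbounded number of times.

Several questions remain. We do not know whether the loss $\eta$ in Theorem 1 can be removed. Our learner makes $O(\log(1/\epsilon))$ visits, while Theorem 2 rules out only a constant number. We have also made no attempt to optimize running time or the constants that depend on $d$. Finally, the synthesized halving dimension of Wang and Dughmi charges for every query. A measure that charges only for queries outside the pool might describe these thresholds for general classes.

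## Appendix A: Missing Proofs

**Notation.** We write $[n]=\{1,\dots,n\}$, and $V_Y$ for the set of labelings that $V$ induces on $Y$. The letter $C$ denotes a constant depending only on $d$, which may change between occurrences.

In both lower bounds, $\mu$ is uniform on a fixed set $S$ with $|S|\le1/\epsilon$, and the target is random. Error below $\epsilon$ then means labeling all of $S$ correctly. The unlabeled samples are independent of the target, so we may fix them together with the learner's coins. It therefore suffices to consider deterministic strategies whose pool queries lie in $S$.

### Proof of Theorem 1

**Lower bound.** Let $m=\lfloor1/\epsilon\rfloor$. By taking $c$ small, we may assume $m\ge k$. Let $S$ consist of the points $(t,t^2,\dots,t^d)$ with $t=i/m$ and $i\in[m]$. For a $k$-element set $I\subseteq[m]$, the polynomial $-\prod_{i\in I}(t-i/m)^2$ has degree at most $d$. It therefore defines a halfspace whose positive points in $S$ are exactly those indexed by $I$. Choose $I$ uniformly.

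We may assume that no pool query is repeated. A transcript is then determined by the synthesized answers and the positions of the at most $k$ positive pool answers. There are at most $2^s(p+1)^k$ transcripts, and each is successful for at most one $I$. Hence
$$
2^s(p+1)^k\ge\frac34\binom mk\ge\frac34\Big(\frac mk\Big)^k ,
$$
which gives the bound.

**Upper bound.** Let $r=\lceil C\rho\log\rho\rceil$ bound the size of the net in Lemma 1(a). Fix $\rho=\rho(d,\eta)$ so large that the cost in Proposition 1, with this $r$ and $e=k$, is at most $(k+\eta)\log\rho$. By Lemma 1(d), it suffices to label a sample of size $m=O(1/\epsilon)$.

In each round, take the net of Lemma 1(a) for the remaining sample points and label it by pool queries. Apply Proposition 1 to the net, with $V$ the set of hypotheses consistent with these labels. Label and remove all sample points in the region of the resulting certificate. The round uses at most $r$ pool queries and $(k+\eta)\log\rho$ synthesized queries. It leaves at most a $1/\rho$ fraction of the points.

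Run $\min\{\lfloor s/((k+\eta)\log\rho)\rfloor,\lceil\log_\rho m\rceil\}$ rounds. At most $\max\{\rho m2^{-s/(k+\eta)},1\}$ points remain, and we label them by pool queries. The rounds themselves use $O_{d,\eta}(\log m)$ pool queries. $\square$

### Proof of Proposition 1

Let $\rho=2^{\sqrt{\log r}}$ and $L=\lfloor\sqrt{\log r}\rfloor+1$, so that $\rho^L>r$.

**Step 1: A tree of certificates.** We build a tree of depth $L$. Each node $v$ carries a nonempty set $V_v\subseteq V$ and a certificate $T_v$ valid for all of $V_v$. Put $Z_v=Z\setminus\operatorname{reg}(T_v)$. The root carries $V$ and the empty certificate.

At a node $v$ of depth less than $L$, take the net $N_v\subseteq Z_v$ of Lemma 1(a). Apply Lemma 2 to $V_v$ and the point set $N_v\cup T_v^0\cup T_v^1$. If $V$ agrees on $Z$, then $V_v$ agrees on this set. In either case we obtain a list of at most $b=\lceil C(\rho\log\rho)^e\rceil$ certificates. Assign each $f\in V_v$ to the first certificate on the list that is valid for it. The nonempty classes, with their certificates, are the children of $v$.

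Let $u$ be a child of $v$. Then $T_u$ covers the points of $T_v$, and the two certificates are valid for a common hypothesis. Thus $T_v^j\subseteq\operatorname{conv}(T_u^j)$ for $j=0,1$, and so $Z_u\subseteq Z_v$. Since $T_u$ also covers $N_v$, we have $|Z_u|\le|Z_v|/\rho$. Every leaf certificate therefore covers $Z$.

**Step 2: Counting traces.** For an internal node $v$, let $Y_v$ be the set of all points in the certificates on its list. Let $\widehat Y_v\supseteq Y_v$ be given by Lemma 3, so that $|\widehat Y_v|\le b^C$. For $f\in V_v$, the labels on $\widehat Y_v$ determine the child containing $f$.

The *trace* of $f\in V$ is the sequence of its labelings of the sets $\widehat Y_v$ along its path. All hypotheses at a given leaf use the same sets, which contain at most $Lb^C$ points together. The VC dimension of $\mathcal H$ is $d+1$, so by Sauer's lemma the number $\Gamma$ of traces satisfies
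$$
\Gamma\le b^L\,(Lb^C+1)^{d+1}.
$$

**Step 3: Finding the trace.** Suppose that a prefix of the target's trace is known, and with it the current node $v$. Apply Lemma 3 to $\widehat Y_v$ and the hypotheses of $V$ having this prefix. Give each labeling a weight equal to the number of traces that continue the prefix with it.

The weight of the labeling found at one level is the total weight at the next, and the last weight is $1$. The costs therefore sum to at most
$$
\log\Gamma+2\cdot3^dL=eL\log\rho+O_d\big(L\log\log(2\rho)+\log\rho\big)\le e\log r+O_d\big((\log r)^{2/3}\big).
$$
We output the certificate at the leaf reached. $\square$

### Proof of Theorem 2

For the second assertion, apply Proposition 1 with $V=\mathcal H$ and $e=d$ to the sample of Lemma 1(d). We now prove the first assertion.

**Step 1: Duality.** Given an instance, represent each pool hyperplane by the coefficient vector $\ell\in\mathbb R^{d+1}$ of an affine function $\theta\mapsto\langle\ell,(\theta,1)\rangle$. Choose a linear functional that vanishes on none of these vectors, and change their signs so that it is positive on all of them. Use this functional as the last coordinate, and then shrink and translate into the cube. This gives an invertible matrix $U$ such that each $U\ell$ is a positive multiple of $(x_\ell,1)$ with $x_\ell\in\mathcal X$.

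Let $S$ be the set of points $x_\ell$, and associate with $\theta$ the halfspace with $w=U^{-\top}(\theta,1)$. The label of any point $x$ is then
$$
\mathbf 1\{\langle U^{-1}(x,1),(\theta,1)\rangle\ge0\}.
$$
This is a query in the sense of Definition 3, and a pool query when $x\in S$. It remains to construct an instance with at most $1/\epsilon$ pool hyperplanes that no deterministic strategy within the budgets solves with probability $3/4$.

**Step 2: Parameters.** Let $D$ be the constant of Lemma 4. Put $C_1=2d^4+2$ and $C_2=1+D+C_1$. Fix integers $J$ and $\lambda\ge C_1$ so large that
$$
\Big(1-\frac{2R+1}{J}\Big)\frac{d-1/\lambda}{1+C_2/\lambda}>d-\eta. \tag{1}
$$
Let $u$ be a large integer. All asymptotics below are for $u\to\infty$ with $d,J,\lambda$ fixed. Define
$$
Q=u^{\lambda^{J+1}},\qquad \Lambda_j=u^{\lambda^j}\quad(0\le j\le J),\qquad n_j=\lambda^{J+1-j}\quad(1\le j\le J).
$$
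For $1\le j\le J$ these satisfy
$$
\Lambda_j^{n_j}=Q,\qquad \Lambda_{j-1}^{n_j}=Q^{1/\lambda},\qquad u\le\Lambda_j\le Q^{1/\lambda}. \tag{2}
$$

**Step 3: The instance.** Let $\mathcal I_0$ have the two equally likely targets $(\pm1,0,\dots,0)$ and the single pool hyperplane $\theta_1=0$. For $j=1,\dots,J$, let $\mathcal S_j$ be the star of $u$ copies of $\mathcal I_{j-1}$ given by Lemma 5. Obtain $\mathcal I_j$ from $\mathcal S_j$ by Lemma 6, using the set $G_j$ of Lemma 4 with $n=n_j$ and $\Lambda=\Lambda_j$. The parameter $q$ of that lemma equals $Q^d$ at every level.

We claim that $\mathcal I_j$ has height at most $\Lambda_j^{d^3}$. This holds for $j=0$. If it holds for $j-1$, then by Lemma 5 the height $h_j$ of $\mathcal S_j$ satisfies, for large $u$,
$$
3dh_j\le 9du\,\big(\Lambda_{j-1}^{d^3}+1\big)^{2d}\le\Lambda_{j-1}^{C_1}\le\Lambda_j .
$$
Lemma 6 then bounds the height of $\mathcal I_j$ by $d!\,\Lambda_j^{(d^2+1)(d-1)+1}\le\Lambda_j^{d^3}$, proving the claim.

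By Lemmas 5 and 6 and by (2), passing from $\mathcal I_{j-1}$ to $\mathcal I_j$ multiplies the pool size by at most
$$
u\,\Lambda_j^D\,(3dh_j\Lambda_j)^{n_j}\le u\,\Lambda_j^D\,\big(\Lambda_{j-1}^{C_1}\Lambda_j\big)^{n_j}\le Q^{1+C_2/\lambda}.
$$
The pool of $\mathcal I_J$ thus has size at most $m(u):=Q^{J(1+C_2/\lambda)}$.

**Step 4: One block removes at most one level.** Let $t=\lfloor(d-1/\lambda)\log Q\rfloor$. By (2), $t\le\log(q/\Lambda_j)$ for every $j$. A *block* is an adaptive sequence of either at most $t$ arbitrary queries or at most $\sqrt u$ pool queries. A *$j$-block strategy* runs at most $j$ blocks in turn, choosing the kind of each block from the earlier answers.

We show by induction that every deterministic $j$-block strategy solves $\mathcal I_j$ with probability at most $1/2+o(1)$, uniformly over strategies. This is clear for $j=0$.

For $j\ge1$, the instance $\mathcal I_j$ is assembled from copies of $\mathcal I_{j-1}$ indexed by $(y,i)\in G_j\times[u]$. Call a copy *quiet* if the first block receives the same answers for all of its targets. We check that a $1-o(1)$ fraction of the copies are quiet.

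- *The first block makes arbitrary queries.* All targets of the star at $y$ lie at $\ell_1$-distance less than $1/q$ from $y$. By Lemma 4(ii), all copies in this star are quiet, except for an $O(1/\Lambda_j)$ fraction of the points $y$.
- *The first block makes pool queries.* Fix $y$. By Lemmas 5 and 6, each pool query has a common answer on all copies $(y,i)$, except for at most one index $i$. Run the block with these common answers. Its queries have at most $\sqrt u$ exceptional indices together. Every other copy $(y,i)$ produces exactly this run, and so is quiet.

Now condition on the target lying in a given quiet copy. The answers in the first block are fixed. Each later pool query is either a pool query of that copy or has a fixed answer, and affine queries remain affine in the copy's coordinates. The rest of the strategy is therefore a $(j-1)$-block strategy for $\mathcal I_{j-1}$. Solving $\mathcal I_j$ includes solving this copy, which completes the induction.

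**Step 5: Conclusion.** Given a small $\epsilon$, take the largest $u$ with $m(u)\le1/\epsilon$. Since $m(u)$ is a fixed power of $u$,
$$
\log(1/\epsilon)=(1+o(1))\,J(1+C_2/\lambda)\log Q,
$$
and $\sqrt u\ge\epsilon^{-\alpha}$ for some $\alpha=\alpha(d,J,\lambda)>0$.

Consider a strategy with at most $\sqrt u$ pool queries, at most $R$ visits, and at most $s=(d-\eta)\log(1/\epsilon)$ synthesized queries. Each visit is a block. The synthesized queries form at most $R+1$ runs, which we cut into blocks of length at most $t$. The total number of blocks is at most $2R+1+s/t$, and by (1) this is at most $J$ for small $\epsilon$. By Step 4, the strategy succeeds with probability at most $1/2+o(1)<3/4$. $\square$

## Appendix B: Technical Lemmas

Besides Sauer's lemma and Hoeffding's inequality, we use the following known results.

**Lemma 1 (Known tools).**

(a) *For every finite $Y\subset\mathcal X$ and $\rho\ge2$ there is a net $N\subseteq Y$ of size at most $C\rho\log\rho$ such that every certificate covering $N$ covers all but at most $|Y|/\rho$ points of $Y$.* This is the $\epsilon$-net theorem (Haussler and Welzl, 1987) for complements of regions. These are Boolean combinations of $O_d(1)$ halfspaces, and so have VC dimension $O_d(1)$.

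(b) *A $d$-polytope with $n$ facets has at most $Cn^k$ vertices* (McMullen, 1970).

(c) *Given positive weights $W_1,\dots,W_n$ with sum $W$, there is a strategy asking questions "is $i\le j$?" that finds each $i\in[n]$ with at most $\log(W/W_i)+2$ questions* (Gilbert and Moore, 1959).

(d) *There is a proper passive learner for $\mathcal H$ that has error below $\epsilon$ with probability at least $3/4$, given $\lceil C/\epsilon\rceil$ labeled samples* (Bousquet et al., 2020).

(e) *Every convex body $K\subset\mathbb R^d$ lies in an ellipsoid of volume at most $d^d\operatorname{vol}(K)$* (John's theorem; see Matoušek, 2002).

**Lemma 2 (Few certificates).** *Let $Y\subset\mathcal X$ have at most $r$ points, where $r\ge1$, and let $V\subseteq\mathcal H$. There are at most $Cr^e$ certificates, each covering $Y$, such that every $f\in V$ has a valid one among them. One can always take $e=d$, and one can take $e=k$ if $V$ agrees on $Y$.*

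**Proof.** Every hypothesis equals $f_w$ for some $w$ with $\|w\|_1=1$. This sphere is a union of $2^{d+1}$ simplices of dimension $d$, so it suffices to treat one of them, $\Sigma$. For positive numbers $\delta=(\delta_y)_{y\in Y}$ and a labeling $z$ of $Y$, let
$$
P_z^\delta=\{w\in\Sigma:\ w(y)\ge-\delta_y\text{ if }z(y)=1,\ \ w(y)\le-\delta_y\text{ if }z(y)=0\}.
$$
For generic $\delta$, every nonempty $P_z^\delta$ is a simple $d$-polytope with at most $r+d+1$ facets. By Lemma 1(b), one such polytope has $O(r^k)$ vertices. All of them together have $O(r^d)$ vertices, since a vertex is determined by $d$ constraints and belongs to at most $2^d$ of the polytopes. The barycentric subdivision of a simple polytope has $d!$ simplices for each vertex of the polytope. The polytopes with $z\in V_Y$ thus split into $O(r^e)$ simplices in total.

Let $\delta\to0$ through generic values. Along a subsequence, the number of simplices and the labeling attached to each are constant, and all their vertices converge. Suppose that $w\in\Sigma$ and that $f_w\in V$ induces $z$. Then $w\in P_z^\delta$ for all small $\delta$, so $w$ lies in a limit simplex attached to $z$. The vertices $w_0,\dots,w_d$ of this possibly degenerate simplex satisfy $w_i(y)\ge0$ when $z(y)=1$ and $w_i(y)\le0$ when $z(y)=0$.

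Write $w=\sum_{i\in I}\lambda_iw_i$ with every $\lambda_i>0$, and set $\bar w=\sum_{i\in I}w_i$. Choose $\beta>0$ smaller than every nonzero $|\bar w(y)|$ with $y\in Y$. Define
$$
Q^1=\{x\in\mathcal X: w_i(x)\ge0\ \forall i\in I\},\qquad
Q^0=\{x\in\mathcal X: w_i(x)\le0\ \forall i\in I,\ \bar w(x)\le-\beta\}.
$$
Then $f_w=j$ on $Q^j$. The positive points of $Y$ lie in $Q^1$. A negative point $y$ has $w(y)<0$, hence $\bar w(y)<0$, and so lies in $Q^0$.

Each $Q^j$ is defined by at most $3d+2$ inequalities and has at most $2^{3d+2}$ vertices. The two vertex sets form a certificate that is valid for $f_w$ and covers $Y$. It depends only on the limit simplex and on $I$, so there are $O(r^e)$ such certificates. $\square$

**Lemma 3 (Weighted search in the cube).** *Let $Y\subset\mathcal X$ have at most $r$ points, where $r\ge2$. There is a set $\widehat Y$ with $Y\subseteq\widehat Y\subset\mathcal X$ and $|\widehat Y|\le r^C$ that has the following property. For every nonempty $V\subseteq\mathcal H$ and all positive weights $\omega$ on $V_{\widehat Y}$ with sum $W$, some strategy finds the labeling $z$ of $\widehat Y$ by any target in $V$ with at most $\log(W/\omega(z))+2\cdot3^d$ queries.*

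**Proof.** We define a finite set $Y_F\subseteq F$ for each of the $3^d$ nonempty faces $F$ of the cube. Start with $Y_{\mathcal X}=Y$ and proceed by decreasing dimension. For any two distinct points of $Y_F$, intersect the line through them with $F$. Put each endpoint of this chord into $Y_{F'}$ for a facet $F'$ of $F$ containing it. Let $\widehat Y=\bigcup_FY_F$. The number of points is at most squared from one dimension to the next, so $|\widehat Y|\le(d+1)r^{2^d}$.

We label the sets $Y_F$ in order of increasing dimension. On reaching $F$, let $V'\subseteq V$ be the set of hypotheses consistent with the labels found so far. We claim that $V'_{Y_F}$ is a chain in the pointwise order.

Otherwise there are $f,g\in V'$ and $y,y'\in Y_F$ with $f(y)=g(y')=1$ and $f(y')=g(y)=0$. Let $x$ be the endpoint of their chord for which $y$ lies between $x$ and $y'$. Convexity forces $f(x)=1$ and $g(x)=0$. But $x$ was assigned to a lower-dimensional face, so its label is already known. This contradiction proves the claim.

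Write the chain as $z_1<\dots<z_n$. Querying a point where $z_j$ and $z_{j+1}$ differ tells us whether the target's index is at most $j$. Give $z_i$ the total weight of the labelings in $V'_{\widehat Y}$ that extend it, and apply Lemma 1(c). Over the $3^d$ faces, the logarithmic terms telescope to $\log(W/\omega(z))$. $\square$

The next lemma is the main step of Theorem 2. For integers $n\ge1$ and $\Lambda\ge2$, put
$$
q=\Lambda^{dn},\qquad M=\Lambda^{d^2+1},\qquad W=dnM\Lambda^2 .
$$
A *cloud* is specified by an invertible matrix $B\in[M]^{d\times d}$ and vectors $\gamma\in[0,1]^n$ and $c\in[0,1]^d$. It consists of the $q$ points
$$
y_x=c+\frac1W\,B\sum_{i=1}^n\gamma_ix_i,\qquad x=(x_1,\dots,x_n)\in([\Lambda]^d)^n. \tag{3}
$$

**Lemma 4 (Clouds avoid shallow decision trees).** *There is an integer $D=D(d)$ such that, for every $n$ and all sufficiently large $\Lambda$, some union $G$ of $\Lambda^D$ clouds has the following properties.*

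(i) *Its $q\Lambda^D$ points are distinct, and no nonzero integer vector is orthogonal to the difference of two points from different clouds.*

(ii) *Fix any deterministic strategy making at most $\log(q/\Lambda)$ affine queries. For all but an $O_{d,n}(1/\Lambda)$ fraction of the points $y\in G$, the strategy receives the same answers for all $\theta$ with $\|\theta-y\|_1<1/q$.*

**Proof.** In this proof, $O(\cdot)$ may depend on $d$ and $n$. Draw the clouds independently. Within each, take $B$, $\gamma$ and $c$ independent and uniform, with $B$ ranging over the invertible matrices in $[M]^{d\times d}$. Property (i) holds almost surely.

Let $\Omega=[1/\Lambda,1]^d$. In (3) we have $y_x-c\in[0,1/\Lambda]^d$. Given $B$ and $\gamma$, each $y_x$ therefore has density $1$ on $\Omega$.

**Step 1: A finite family of cells.** Call an affine function *rounded* if its coefficients are multiples of $1/((d+1)q)$ in $[-1,1]$. Consider the intersections of $\Omega$ with at most $\log q$ sets of the form $\{\ell'\ge2/q\}$, where $\ell'$ is rounded. Let $\mathcal K$ consist of those intersections that have volume at least $1/q$. Then $\log|\mathcal K|=O(\log^2\Lambda)$.

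Let $\nu$ be the uniform distribution on $G$. In Steps 2–4 we show that, with positive probability,
$$
\nu(K)\ge\big(1-O(1/\Lambda)\big)\operatorname{vol}(K)\qquad\text{for all }K\in\mathcal K. \tag{4}
$$

**Step 2: Most matrices are transversal to a given cell.** Fix $K\in\mathcal K$. By Lemma 1(e), there are orthonormal vectors $e_1,\dots,e_d$ and numbers $0<a_1\le\dots\le a_d$ such that
$$
K-K\subseteq\{z:|\langle e_l,z\rangle|\le a_l\text{ for all }l\},\qquad a_1\cdots a_d\le C\operatorname{vol}(K).
$$
In particular, $a_1\cdots a_r\le C\operatorname{vol}(K)^{r/d}$ for every $r$. Let $E_r$ be the matrix with rows $e_1,\dots,e_r$. Call $B$ *good* if $|\det(E_rB\Delta)|\ge4^{-d}$ for every $r\in[d]$ and every integer $d\times r$ matrix $\Delta$ of rank $r$ with entries in $[-\Lambda,\Lambda]$.

By the Cauchy–Binet formula,
$$
\det(E_rB\Delta)=\sum_{|I|=|I'|=r}\det\big((E_r)_I\big)\det(B_{I,I'})\det(\Delta_{I'}).
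$$
This is a multilinear polynomial of degree $r$ in the entries of $B$, and different pairs $(I,I')$ contribute different monomials. The squares of the maximal minors of $E_r$ sum to $1$, and some maximal minor of $\Delta$ is a nonzero integer. Some coefficient therefore has absolute value at least $2^{-d/2}$.

We use the following elementary bound. Let $P$ be multilinear of degree $r$ in independent uniform variables on $[M]$, with a monomial of degree $r$ whose coefficient has absolute value $\beta>0$. Then
$$
\mathbb P(|P|<2^{-r}\beta)\le r/M .
$$
This is trivial for $r=0$. For $r\ge1$, write $P=\xi P_1+P_0$, where $\xi$ is a variable of that monomial and $P_0,P_1$ do not involve $\xi$. By induction, $|P_1|\ge2^{1-r}\beta$ except with probability $(r-1)/M$. Given the other variables, at most one integer $\xi$ satisfies $|\xi P_1+P_0|<|P_1|/2$. The bound follows.

By a union bound, a uniform matrix in $[M]^{d\times d}$ is good except with probability $d^2(3\Lambda)^{d^2}/M=O(1/\Lambda)$. Good matrices are invertible, so the same bound holds after conditioning on invertibility.

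**Step 3: The second moment.** Let $N$ count the indices $x$ of one cloud with $y_x\in K$, and put $\tau=q\operatorname{vol}(K)\ge1$. Then $\mathbb E[N\mid B,\gamma]=\tau$. If $y_x$ and $y_{x'}$ both lie in $K$, then their difference lies in $K-K$, and this difference does not depend on $c$. Hence
$$
\mathbb E[N^2\mid B]\le\tau\sum_{\Delta_1,\dots,\Delta_n}\mathbb P_\gamma\Big(B\sum_i\gamma_i\Delta_i\in W(K-K)\Big),
$$
where each $\Delta_i$ ranges over $\mathbb Z^d\cap[-\Lambda,\Lambda]^d$.

Let $B$ be good, and consider a tuple $(\Delta_i)$ of rank $r\ge1$. Choose $r$ linearly independent members, and fix the $\gamma_i$ of all the other members. The map from the remaining $r$ variables to $E_rB\sum_i\gamma_i\Delta_i$ is affine, with determinant at least $4^{-d}$ in absolute value. The corresponding probability is thus at most
$$
4^d(2W)^ra_1\cdots a_r\le CW^d\operatorname{vol}(K)^{r/d}.
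$$
The last bound also holds for $r=0$.

There are at most $(3\Lambda)^{d^2+rn}$ tuples of rank $r$. Indeed, there are at most $(3\Lambda)^{d^2}$ choices for the span, and an $r$-dimensional subspace contains at most $(3\Lambda)^r$ of the allowed vectors. Since $\Lambda^{rn}\operatorname{vol}(K)^{r/d}=\tau^{r/d}\le\tau$, we obtain
$$
\mathbb E[N^2\mid B]=O\big(\Lambda^{d^2}W^d\tau^2\big)=O(A\tau^2/\Lambda),\qquad\text{where }A=\Lambda^{d^2+d(d^2+3)+1}.
$$
The exponent in $A$ does not depend on $n$.

**Step 4: Sampling.** We have $\min\{N,A\tau\}\ge N-N^2/(A\tau)$. Using this for good $B$, and the bound $0$ otherwise, gives
$$
\mathbb E\min\{N,A\tau\}\ge\big(1-O(1/\Lambda)\big)\tau .
$$
Define $D$ by $\Lambda^D=A^2\Lambda^3$, and average $\min\{N,A\tau\}$ over the $\Lambda^D$ clouds. By Hoeffding's inequality, the average falls more than $\tau/\Lambda$ below its mean with probability at most $\exp(-2\Lambda)$. This average is at most $q\nu(K)$. Since $\log|\mathcal K|=O(\log^2\Lambda)$, a union bound proves (4) for large $\Lambda$. Fix a set $G$ satisfying (i) and (4).

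**Step 5: Decision trees.** The strategy's tree has at most $q/\Lambda$ leaves and at most $q/\Lambda$ internal nodes. Replace any zero query by the constant $1$. Scale each query $\ell$ so that its largest coefficient, including the constant term, has absolute value $1$.

The slab $\{|\ell|<3/q\}\cap\Omega$ then has volume at most $12d/q$. To see this, note that if some linear coefficient is at least $1/(2d)$ in absolute value, we can integrate along that coordinate. Otherwise $|\ell|\ge1/2$ on $\Omega$ and the slab is empty.

For each leaf, change the signs of the queries on its path so that all targets reaching it have $\ell\ge0$. For each of these queries, choose a rounded $\ell'$ with $|\ell-\ell'|\le1/q$ on $\Omega$. Define the *core* of the leaf as the intersection of $\Omega$ with the sets $\{\ell'\ge2/q\}$.

A point $y$ of the core has $\ell(y)\ge1/q$ for every query on the path. Every $\theta$ with $\|\theta-y\|_1<1/q$ therefore reaches this leaf. In particular, the cores are disjoint. They cover all of $\Omega$ outside the slabs, so their total volume is $1-O(1/\Lambda)$. The cores of volume less than $1/q$ contribute at most $1/\Lambda$, and the others belong to $\mathcal K$. Summing (4) over the latter shows that they contain a $1-O(1/\Lambda)$ fraction of $G$. This proves (ii). $\square$

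**Lemma 5 (Stars).** *Let $\mathcal I$ have $m$ pool hyperplanes and height at most $h$, where $h\ge1$ and $u\ge2$ are integers. There is an instance assembled from $u$ copies of $\mathcal I$, with at most $um$ pool hyperplanes and height at most $3u(h+1)^{2d}$. Moreover, each hyperplane of one copy has the targets of all the other copies strictly on a single side.*

**Proof.** Put $E=(h+1)^d$. Change coordinates linearly so that the last coordinate $v_d$ of each normal becomes $v_d+\sum_{l<d}(h+1)^lv_l$, and its other coordinates are unchanged. The nonzero term with the highest power of $h+1$ exceeds all the others together in absolute value. After this change, every normal is an integer vector with $v_d\ne0$ and $\|v\|_\infty<E$.

For $i\in[u]$ and a large $\kappa>0$, let the $i$th copy be the preimage of $\mathcal I$ under the invertible affine map
$$
\varphi_i(\theta)=\kappa\big(\theta_1-i,\ \theta_2,\dots,\theta_{d-1},\ E(\theta_d-2i\theta_1+i^2)\big).
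$$
As $\kappa\to\infty$, its targets converge to $o_i=(i,0,\dots,0,i^2)$. A hyperplane $\langle v,\cdot\rangle=a$ of $\mathcal I$ becomes the zero set of $\kappa^{-1}(\langle v,\varphi_i(\theta)\rangle-a)$. The linear part of this function does not depend on $\kappa$, and its value at $o_{i'}$ tends to
$$
v_1(i'-i)+v_dE(i'-i)^2 .
$$
For every $i'\ne i$, this number is nonzero and has the sign of $v_d$. The separation property follows for large $\kappa$. The new normal is $(v_1-2iEv_d,v_2,\dots,v_{d-1},Ev_d)$, whose entries are at most $3uE^2$ in absolute value. $\square$

**Lemma 6 (Spreading over clouds).** *Let $\mathcal I$ have $m$ pool hyperplanes and height at most $h$, and let $G$ be as in Lemma 4. There is an instance assembled from one copy of $\mathcal I$ for each $y\in G$, whose targets lie at $\ell_1$-distance less than $1/q$ from $y$. It has at most $m\Lambda^D(3dh\Lambda)^n$ pool hyperplanes and height at most $d!\,M^{d-1}h$.*

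**Proof.** For $y$ in the cloud $(B,\gamma,c)$, take the image of $\mathcal I$ under $\theta\mapsto y+\beta B\theta$. Here $\beta>0$ is small and the same for all $y$. A hyperplane $\langle v,\cdot\rangle=a$ becomes
$$
\langle v,B^{-1}\theta\rangle=\langle v,B^{-1}y\rangle+\beta a. \tag{5}
$$
It has the integer normal $\operatorname{adj}(B)^\top v$, which gives the height bound. By (3),
$$
\langle v,B^{-1}y_x\rangle=\langle v,B^{-1}c\rangle+\frac1W\sum_i\gamma_i\langle v,x_i\rangle .
$$
Each $\langle v,x_i\rangle$ is an integer of absolute value at most $dh\Lambda$. One cloud and one hyperplane of $\mathcal I$ therefore produce at most $(3dh\Lambda)^n$ distinct hyperplanes. This gives the size bound.

Finally, compare the hyperplane (5) with the copy at another point $y'$. If $\langle v,B^{-1}(y'-y)\rangle\ne0$, then for small $\beta$ all targets of that copy lie strictly on one side of it. Otherwise, by Lemma 4(i), $y'$ lies in the same cloud as $y$. Equation (5) is then unchanged when $y$ is replaced by $y'$, so the hyperplane belongs to the pool of the copy at $y'$. There are only finitely many conditions on $\beta$, so a sufficiently small value meets them all. $\square$
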